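# How Much Local Loss Reaches the Root: A Percolation Principle for Recursive Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive model may lose information at every interface, but only part of that loss affects its final prediction. Wang et al. (2026) bound the loss at the root by the sum of all local predictive deficiencies, which grows with the size of the computation. We replace this sum by a quantity that is optimal up to a universal constant. Keep each edge of the computation tree with probability equal to its squared Birkhoff coefficient, and let $M$ be the total deficiency of the interfaces that feed the root's cluster. The expected total variation error of the root prediction is then at most $4\sqrt{\mathbb E\min\{1,M\}}$, and also at most $\sqrt{\mathbb EM/2}$. These bounds hold on arbitrary standard Borel spaces under the original assumptions. For every tree and every choice of coefficients and deficiency budgets, some system has error at least $\frac18\sqrt{\mathbb E\min\{1,M\}}$. We also give matching bounds for mutual information. Consequently, small local deficiencies guarantee a small root error uniformly in depth if and only if the percolation dies out. On critical regular trees, deficiencies of size $\delta$ have a worst-case effect of order $\delta^{1/4}$.

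## 1 Introduction

Tree-structured networks, recurrent memories and message-passing algorithms summarize their inputs many times before making a prediction. Each summary can discard something useful. The loss at one interface can be studied locally, whereas the quantity of interest is the loss at the end of the computation.

Wang et al. (2026) connect the two. They assign a local predictive deficiency $\delta_v$ to each interface $v$ and prove that the predictive law of the root target changes by at most $(\frac12\sum_v\delta_v)^{1/2}$ in expected total variation. On a $d$-ary tree of depth $n$, this is informative only when the average deficiency is of order $d^{-n}$ or less. How accurate do the interfaces really have to be?

**The Percolation Principle.** Two effects limit the damage. A loss is attenuated by every noisy edge between its interface and the root. Losses also saturate: however much is discarded below a node, it can be worth no more than knowing the event at that node. Attenuation is a contraction toward the root, familiar from approximate filtering (Boyen and Koller, 1998). Saturation is controlled by contraction away from the root, as in information percolation (Evans and Schulman, 1999; Polyanskiy and Wu, 2017). We use the first above a cut of the tree and the second below it. Choosing the cut as a level set of an electrical potential gives the correct order on every tree.

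The paper makes three contributions. *(1) Stability.* We bound the root error by the truncated deficiency of a percolation cluster. The result contains the closure and stability propositions of Wang et al. It also covers a predictor that sees only the messages arriving at the root. *(2) Optimality.* We prove matching lower bounds for all trees, edge coefficients and deficiency budgets. *(3) Depth.* We characterize when a depth-independent guarantee exists and find the optimal rates on regular trees.

## 2 Preliminaries and Problem Formulation

### 2.1 Recursive Compression Setup

**Recursive setting.** We use the model of Wang et al. (2026). Let $V$ be a finite tree with root $\rho$, parent map $\operatorname{pa}$ and child sets $\operatorname{ch}(v)$. Each node carries a predictive event $Y_v$, and $C$ is the retained context. Each $v\ne\rho$ has a state $U_v$ and sends $Z_v=\Gamma_v(U_v)$ to its parent. At an uncompressed interface, $\Gamma_v$ is the identity. Put
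$$
S_v=(Y_v,Y_{\operatorname{pa}(v)}),\qquad R_v=(Z_u)_{u\in\operatorname{ch}(v)},\qquad W_v=(U_v,R_v),
$$
and let $U=(U_v)_{v\neq\rho}$ and $Z=(Z_v)_{v\ne\rho}$. All spaces are standard Borel, logarithms are natural, and $0\cdot\infty=0$. The structural assumptions are as follows.

- **(M1)** Given $C$, the events $(Y_v)$ form a Markov tree.
- **(M2)** Given the events and $C$, the states are generated from the leaves upward. Each $U_v$ is drawn with fresh randomness from a host kernel $K_v(\cdot\mid S_v,R_v,C)$.
- **(M3)** At every compressed interface, $S_v\perp R_v\mid(U_v,C)$.

We say that the host has *no look-ahead* if no $K_v$ depends on $Y_{\operatorname{pa}(v)}$.

**Local and global loss.** Define
$$
\delta_v=I(S_v;U_v\mid Z_v,C),\qquad \epsilon_v=I(Y_{\operatorname{pa}(v)};W_v\mid Z_v,C).
$$
The first is the local predictive deficiency of Wang et al. The second counts only information about the parent event. Wherever the independence in (M3) holds, the chain rule gives $\epsilon_v\le I(S_v;W_v\mid Z_v,C)=\delta_v$.

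For a function $Q$ of $U$, the root error is
$$
\mathsf{Err}(Q)=\mathbb E\,\operatorname{TV}\big(\mathcal L(Y_\rho\mid U,C),\,\mathcal L(Y_\rho\mid Q,C)\big).
$$
Proposition 3 of Wang et al. states that $\mathsf{Err}(Z)\le(\frac12\sum_v\delta_v)^{1/2}$ under (M1)–(M3). We also consider $Q=R_\rho$, which is what the root receives.

### 2.2 Edge Strength and the Root Cluster

**Definition 2.1 (Strength).** For a joint law $P$ of two variables, let $\Delta$ be the least number such that
$$
P(\mathsf A\times\mathsf B)\,P(\mathsf A'\times\mathsf B')\le e^{\Delta}\,P(\mathsf A\times\mathsf B')\,P(\mathsf A'\times\mathsf B)
$$
for all measurable $\mathsf A,\mathsf A',\mathsf B,\mathsf B'$. The *strength* of $P$ is $\tanh^2(\Delta/4)$. It is $1$ if no finite $\Delta$ exists.

This is the square of Birkhoff's (1957) contraction coefficient. Two uniform signs with correlation $\theta$ have strength $\theta^2$. We choose numbers $\eta_v\in[0,1]$ such that:

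- **(E)** For each $v\ne\rho$, the law of $S_v$ given $(W_v,C)$ has strength at most $\eta_v$ almost surely.

Condition (E) excludes no system, since $\eta_v=1$ is always allowed. Without look-ahead, it suffices that $\mathcal L(S_v\mid C)$ have strength at most $\eta_v$ (Lemma B.1). The coefficients can then be chosen independently of the host and the compressors.

Open the edge from $v$ to its parent with probability $\eta_v$, independently over $v$. Let $\mathcal O$ be the open cluster of the root, and let $\Theta_v=\mathbb P(v\in\mathcal O)$ be the product of the coefficients between $v$ and $\rho$. Given budgets $a_v\in[0,\infty]$ and $0<h<\infty$, set
$$
M=\sum_{v\ne\rho}a_v\,\mathbf 1\{\operatorname{pa}(v)\in\mathcal O\},\qquad \Phi_h=\mathbb E\min\{h,M\}.
$$
Thus $\Phi_h\le\mathbb EM=\sum_v\Theta_{\operatorname{pa}(v)}a_v\le\sum_va_v$.

## 3 Percolation Bounds for Root Predictive Stability

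### 3.1 A Guarantee for Every Host

**Theorem 1 (Percolation Stability).** *Assume (M1), (M2) and (E), and suppose that $\epsilon_v\le a_v$ for all $v\neq\rho$. Then, with $Q=R_\rho$,*
$$
I(Y_\rho;U\mid Q,C)\le\mathbb EM,\tag{1}
$$
$$
\mathsf{Err}(Q)\le\min\Big\{\sqrt{\mathbb EM/2},\ 4\sqrt{\Phi_1}\Big\}.\tag{2}
$$
*Moreover, every discrete function $T$ of $Y_\rho$ with $H(T\mid Q,C)\le h$ satisfies*
$$
I(T;U\mid Q,C)\le6\,\Phi_h.\tag{3}
$$
*Under (M1)–(M3) and (E), the same three bounds hold with $Q=Z$ and $a_v=\delta_v$.*

Taking $\eta_v\equiv1$ in the last sentence recovers Propositions 1 and 3 of Wang et al., with the same constant. Bound (1) expresses attenuation. The bounds involving $\Phi_h$ add saturation and can be small when $\mathbb EM$ is large or infinite. No alphabet size, entropy, degree or depth enters the constants in (2). The proof occupies Appendices B.1–B.5.

### 3.2 Hosts with Exogenous Inputs

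Assumption (M2) allows a host to choose what it observes after reading its incoming messages. Many hosts instead receive data that the computation does not influence. We say that the inputs are *exogenous* if $U_v=(X_v,R_v)$, where $X_v$ is drawn from a kernel depending only on $(S_v,C)$. For such hosts we may replace (E) by a contraction condition.

- **(E′)** For each $v\ne\rho$, each of the two orderings $(Y,Y')$ of $S_v$, and each pair $(J,N)$ drawn from $(Y,C)$ with fresh randomness and with $J$ finite-valued,
$$
I(J;Y'\mid X_v,N,C)\le\eta_v\,I(J;Y\mid X_v,N,C).
$$

**Theorem 2 (Stability under Two-Sided Contraction).** *Assume (M1), (M2), exogenous inputs and (E′), and suppose that $\epsilon_v\le a_v$ for all $v\ne\rho$. Then (1) and (3) hold with $Q=R_\rho$. Without look-ahead, (E′) holds whenever the kernels $P_{Y_v\mid Y_{\operatorname{pa}(v)},C=c}$ and $P_{Y_{\operatorname{pa}(v)}\mid Y_v,C=c}$ have KL contraction coefficient at most $\eta_v$ for almost every $c$.*

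The KL contraction coefficient of a kernel $\mathsf P$ is the least $\eta$ such that $D(\nu\mathsf P\|\mu\mathsf P)\le\eta D(\nu\|\mu)$ for all $\mu,\nu$. It can be much smaller than the strength. For example, suppose a child copies a uniform $q$-ary parent with probability $\lambda>0$ and is resampled otherwise. Both KL coefficients are at most $\lambda$, while the strength tends to $1$ as $q\to\infty$.

## 4 Optimality and Consequences

**Theorem 3 (Matching Lower Bounds).** *Fix any finite rooted tree, any $\eta_v\in[0,1]$ and any $a_v\in[0,\infty)$. In each case below there is a system with constant $C$ that satisfies (M1)–(M3) and has $\epsilon_v\le\delta_v\le a_v$. The conclusions hold for both $Q=Z$ and $Q=R_\rho$.*

1. *There is such a system with binary events that satisfies (E) and has*
$$\mathsf{Err}(Q)\ge\tfrac18\sqrt{\Phi_1},\qquad I(Y_\rho;U\mid Q)\ge\tfrac1{32}\Phi_1 .$$
2. *For every $h\in(0,\infty)$, there is such a system with finite alphabets and exogenous inputs that satisfies (E′) and has $H(Y_\rho)=h$ and*
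$$I(Y_\rho;U\mid Q)\ge(1-e^{-1})\,\Phi_h .$$

Thus $\sqrt{\Phi_1}$ is the order of the worst-case root error under (E), and $\Phi_h$ is the order of the worst-case information loss under (E′). Appendix B.6 gives the proof, together with a version of part 1 without look-ahead.

*(1) When is there a guarantee that does not depend on depth?* Fix an infinite, locally finite rooted tree with coefficients $\eta_v$. Let $\omega_n(\delta)$ be the supremum of $\mathsf{Err}(Z)$ over systems on its truncation at depth $n$ that satisfy (M1)–(M3), (E) and $\delta_v\le\delta$.

**Corollary 4 (Depth-Independent Stability).** *We have $\lim_{\delta\downarrow0}\sup_n\omega_n(\delta)=0$ if and only if the open cluster of the root is almost surely finite. On the $d$-ary tree with $d\ge2$ and $\eta_v\equiv\eta\in(0,1)$, the following orders hold for $n\ge1$ and $0<\delta\le1$, with constants depending only on $d$ and $\eta$.*

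| Regime | Bound of Wang et al. | Exact order of $\omega_n(\delta)$ |
|---|---|---|
| $d\eta<1$ | $\sqrt{d^n\delta}$ | $\sqrt\delta$ |
| $d\eta=1$ | $\sqrt{d^n\delta}$ | $\min\{\sqrt{n\delta},\ \delta^{1/4}\}$ |
| $d\eta>1$ | $\sqrt{d^n\delta}$ | $\min\{1,\ \sqrt{(d\eta)^n\delta}\}$ |

For binary symmetric events, the boundary is the Kesten–Stigum threshold $d\theta^2=1$. There $\mathbb EM=nd\delta$ diverges with depth, so attenuation alone does not give the uniform bound $\delta^{1/4}$. The proof is in Appendix B.7.

*(2) Would contraction toward the root suffice in Theorem 2?* It suffices for (1), but not for (3). On the $d$-ary tree of depth $n$, let $Y_v$ consist of a fair bit and an independent uniform pointer in $\{1,\dots,d\}$. The child selected by the pointer copies the bit, and the other children draw fresh bits. Let $X_v$ record whether $v$ was selected and, at a leaf, also record its bit. Compression deletes only the leaf bits.

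The selection indicator is independent of $Y_v$, and an unselected node is independent of its parent. Hence (E′) holds with $\eta_v=1/d$ for the ordering $Y=Y_v$. The root bit is determined by $U$ and is independent of $R_\rho$, so the loss is $\log2$. Yet only the leaves need positive budgets, and critical percolation dies out, so $\Phi_{\log 2}\to0$ as $n\to\infty$.

## 5 Conclusion

The worst-case effect of local compression on a root prediction is determined, up to universal constants, by the truncated deficiency of one percolation cluster. This identifies how accurate each interface must be and when that accuracy can be chosen independently of depth.

**Limitations.** We do not claim that the numerical constants are optimal. If every coefficient equals $1$, Theorem 3 shows that the earlier bound, capped at $1$, already has the right worst-case order. Some natural laws, including correlated Gaussian pairs, have strength $1$, and improving the bound for them requires other parameters. We have not determined whether the entropy-free bound $4\sqrt{\Phi_1}$ holds under (E′). The results concern population deficiencies and do not address their estimation.

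## References

- E. Abbe and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30. arXiv:1806.03227.
- E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy (2021). Stochastic block model entropy and broadcasting on trees with survey. *COLT*.
- R. Ahlswede and P. Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4.
- G. Birkhoff (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.
- X. Boyen and D. Koller (1998). Tractable inference for complex stochastic processes. *UAI*.
- M.-D. Choi, M. B. Ruskai and E. Seneta (1994). Equivalence of certain entropy contraction coefficients. *Linear Algebra Appl.* 208/209.
- W. Evans, C. Kenyon, Y. Peres and L. J. Schulman (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.
- W. Evans and L. J. Schulman (1999). Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45.
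- E. Hopf (1963). An inequality for positive linear integral operators. *J. Math. Mech.* 12.
- A. T. Ihler, J. W. Fisher III and A. S. Willsky (2005). Loopy belief propagation: convergence and effects of message errors. *JMLR* 6, 905–936.
- V. Jain, F. Koehler, J. Liu and E. Mossel (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*. arXiv:1905.10031.
- S. Janson and E. Mossel (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32.
- R. Lyons (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* 20.
- C. M. Newman (1975). Gaussian correlation inequalities for ferromagnets. *Z. Wahrsch. Verw. Gebiete* 33.
- R. Pemantle and Y. Peres (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.* 38.
- Y. Polyanskiy and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. arXiv:1508.06025.
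- Y. Polyanskiy and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2. arXiv:1806.04195.
- P. Wang, Feng Shiyang, H. Gao, C. Zhao, D. Yuan, H. Chen and G. Ding (2026). What to preserve in recursive computation: a local predictive sufficiency principle. arXiv:2610.04303.
- Q. Yu and Y. Polyanskiy (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

# Appendix

## A Related Work

The model and the local-to-global question are due to Wang et al. (2026). Their additive bound is the best earlier result we know in this generality. Boyen and Koller (1998) used KL contraction to discount approximation errors along a Markov chain, and bound (1) carries their idea to compression on trees. Ihler et al. (2005) propagated message errors through belief propagation. Their worst-case analysis uses dynamic range, which contracts by the unsquared Birkhoff coefficient.

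Information percolation originates with Evans and Schulman (1999). Polyanskiy and Wu (2017, Theorem 5) bound the contraction coefficient of a Bayesian network by a connection probability. Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) treat reconstruction from noisy observations on graphs. Lemma B.3 is a conditional form of this method, adapted to observations that depend on earlier messages. Those results measure the effect of revealing a given set of variables. Here every interface may lose an arbitrary part of its information, subject only to a budget.

Lyons (1992) related percolation on trees to electrical conductance. Lemma B.4 is his comparison for a network with additional grounded edges. Evans et al. (2000) and Pemantle and Peres (2010) related Ising reconstruction to conductance and capacity. Our binary lower bound uses the current-weighted estimator of Evans et al. and the Gaussian inequality of Newman (1975). Amplification of weak signals above the Kesten–Stigum threshold is known from robust reconstruction (Janson and Mossel, 2004). Abbe et al. (2021) and Yu and Polyanskiy (2022) study the value of boundary data under homogeneous side information. Jain et al. (2019) study reconstruction when the message alphabet is bounded.

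Lemma B.1 combines classical facts of Birkhoff (1957), Hopf (1963), Ahlswede and Gács (1976) and Choi et al. (1994). We claim no novelty for it or for Lemma B.4, and we prove both in the forms needed. The contribution is the resulting characterization for arbitrary hosts, trees and deficiency budgets.

## B Theoretical Results and Proofs

We suppress $C$ throughout. It belongs to every conditioning and is available to every kernel. We repeatedly use that conditional mutual information is the supremum over finite quantizations of either of its first two arguments.

### B.1 Contraction across One Edge

**Lemma B.1.** *Suppose the law of $(Y,Y')$ has strength at most $\eta$.*

*(a) If $N\perp Y'\mid Y$, then almost surely the law of $(Y,Y')$ given $N$ has strength at most $\eta$.*

*(b) If $J\perp Y'\mid Y$, then $I(J;Y')\le\eta I(J;Y)$.*

*Both statements also hold with $Y$ and $Y'$ exchanged.*

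*Proof.* Definition 2.1 is symmetric, and the case $\eta=1$ is immediate. Write $\eta=\tau^2$ with $\tau=\tanh(\Delta/4)<1$.

**Step 1: Conditioning.** By linearity and monotone convergence, the inequality in Definition 2.1 extends from indicators to nonnegative functions. It is therefore preserved when the law is reweighted by a function of $Y$. This proves (a) for finite-valued $N$.

For general $N$, take increasing finite partitions that generate $\sigma(N)$. Martingale convergence gives the inequality almost surely, simultaneously for all sets in countable generating algebras. The monotone class theorem extends it to all measurable sets, one set at a time.

**Step 2: Maximal correlation.** For sets $\mathsf A,\mathsf A'$ of positive probability, put $p=\mathbb P(Y'\in\mathsf B\mid Y\in\mathsf A)$ and $p'=\mathbb P(Y'\in\mathsf B\mid Y\in\mathsf A')$. The numbers $x=\sqrt{p(1-p')}$ and $y=\sqrt{p'(1-p)}$ satisfy $x+y\le1$ and $x\le e^{\Delta/2}y$. Hence
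$$p-p'=(x-y)(x+y)\le\tau(x+y)^2\le\tau .$$
It follows that $\phi(Y')\mapsto\mathbb E[\phi(Y')\mid Y]$ contracts essential oscillation by $\tau$. The same holds in the other direction.

The operator $\mathsf S\phi=\mathbb E[\mathbb E[\phi(Y)\mid Y']\mid Y]$ is self-adjoint and positive semidefinite. For bounded $\phi$ with mean zero and $\|\phi\|_2=1$, Jensen's inequality for its spectral measure gives
$$\langle\phi,\mathsf S\phi\rangle^n\le\langle\phi,\mathsf S^n\phi\rangle\le\tau^{2n}\operatorname{osc}\phi .$$
Taking $n$th roots and letting $n\to\infty$, we obtain $\|\mathbb E[\phi(Y)\mid Y']\|_2^2\le\eta\|\phi\|_2^2$.

**Step 3: Relative entropy.** We may assume that $J$ is finite-valued. Let $\mathsf P=P_{Y'\mid Y}$, $\mu=P_Y$, $\nu=P_{Y\mid J=j}$ and $\mu_s=(1-s)\nu+s\mu$ for $0<s<1$. The joint law with input $\mu_s$ is a reweighting as in Step 1. Apply Step 2 to the bounded function $\phi=d\nu/d\mu_s-1$. This gives $\chi^2(\nu\mathsf P\|\mu_s\mathsf P)\le\eta\chi^2(\nu\|\mu_s)$. The identity
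$$D(\nu\|\mu)=\int_0^1\chi^2(\nu\|\mu_s)\,\frac{ds}s$$
then gives $D(\nu\mathsf P\|\mu\mathsf P)\le\eta D(\nu\|\mu)$. Average over $j$. ∎

### B.2 Loss above a Cut

Call $A\subseteq V$ a *crown* if it contains the parent of each of its non-root members. The empty set is allowed. Fix a crown and define, from the leaves upward,
$$
F_v^-=(F_u)_{u\in\operatorname{ch}(v)},\qquad F_v=(U_v,F_v^-),
$$
$$
G_v^-=(G_u)_{u\in\operatorname{ch}(v)},\qquad
G_v=\begin{cases}(U_v,G_v^-),&\operatorname{pa}(v)\in A,\\ Z_v,&\operatorname{pa}(v)\notin A.\end{cases}
$$
Then $F_v$ determines $G_v$, and $G_v$ determines $Z_v$. If $v\notin A$, then $G_v^-=R_v$. The record $G_A:=G_\rho^-$ determines $R_\rho$ and is determined by $F_\rho^-=U$.

The construction in (M1)–(M2) has two immediate consequences.

- **(I1)** The variables $F_u$, $u\in\operatorname{ch}(v)$, are conditionally independent given $Y_v$.
- **(I2)** $F_v^-\perp(Y_{\operatorname{pa}(v)},U_v)\mid(Y_v,R_v)$. With exogenous inputs, also $F_v^-\perp(Y_{\operatorname{pa}(v)},X_v)\mid Y_v$.

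For (I2), note that the law of $F_v^-$ given $S_v$ depends only on $Y_v$, and that $K_v$ uses $F_v^-$ only through $R_v$.

Put $m_v=\sum_{u\in\operatorname{ch}(v)}a_u$, so that $M=\sum_{v\in\mathcal O}m_v$. Write $m(A)=\sum_{v\in A}\Theta_vm_v$.

**Lemma B.2.** *Under the hypotheses of Theorem 1 for $Q=R_\rho$, or those of Theorem 2,*
$$I(Y_\rho;G_A\mid R_\rho)\le m(A).$$

*Proof.* Let $\ell_v=I(Y_v;G_v^-\mid R_v)$, which is zero for $v\notin A$. Fix $v\in A$ and number its children $1,\dots,k$. With $N_i=(G_{<i},Z_{>i})$, the chain rule and (I1) give
$$
\ell_v=\sum_iI(Y_v;G_i\mid Z_i,N_i)\le\sum_iI(Y_v,N_i;G_i\mid Z_i)=\sum_iI(Y_v;G_i\mid Z_i).
$$
For each child $u$,
$$
I(Y_v;G_u\mid Z_u)=\epsilon_u+I(Y_v;G_u^-\mid W_u).
$$
We claim that
$$
I(Y_v;G_u^-\mid W_u)\le\eta_uI(Y_u;G_u^-\mid W_u).
$$
Under (E), this is Lemma B.1(b) conditionally on $W_u$, because (I2) gives $G_u^-\perp Y_v\mid(Y_u,W_u)$. Under (E′), take $Y=Y_u$ and $N=R_u$, and let $J$ range over finite quantizations of $G_u^-$. The second part of (I2) makes these choices admissible.

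Also, by (I2),
$$I(Y_u;G_u^-\mid W_u)\le I(Y_u,U_u;G_u^-\mid R_u)=\ell_u .$$
Thus $\ell_v\le m_v+\sum_{u\in\operatorname{ch}(v)}\eta_u\ell_u$ for $v\in A$. Iterating gives $\ell_\rho\le m(A)$. ∎

### B.3 Loss below a Cut

Consider a triple $(Y,F,G)$ in which $F$ determines $G$. A *probe* is a pair $(J,N)$ on an extension of the probability space, with $J$ finite-valued, such that

- $(J,N)\perp F\mid(Y,G)$, in the setting of Theorem 1;
- $(J,N)\perp F\mid Y$, in the setting of Theorem 2.

The second condition implies the first. In both settings, therefore,
$$
I(J;Y\mid G,N)=I(J;Y,F\mid G,N)=I(J;F\mid G,N)+I(J;Y\mid F,N),\tag{4}
$$
and all terms are finite. The triple has *leak at most $b$* if every probe satisfies
$$I(J;F\mid G,N)\le b\,I(J;Y\mid G,N).$$
By (4), this is equivalent to $I(J;Y\mid F,N)\ge(1-b)I(J;Y\mid G,N)$.

**Lemma B.3.** *In either setting, $(Y_\rho,U,G_A)$ has leak at most $\beta(A):=\mathbb P(\mathcal O\not\subseteq A)$.*

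*Proof.* Set $b_v=1$ for $v\notin A$, and $b_v=1-\prod_{u\in\operatorname{ch}(v)}(1-\eta_ub_u)$ for $v\in A$. Then $b_\rho=\beta(A)$. We show by induction from the leaves that $(Y_v,F_v^-,G_v^-)$ has leak at most $b_v$. For $v\notin A$ this follows from (4), so let $v\in A$.

**Step 1: For each child $u$, the triple $(Y_v,F_u,G_u)$ has leak at most $\eta_ub_u$.** Take a probe $(J,N)$. Only its joint law with $(Y_v,F_u)$ matters. We may therefore assume that it is drawn with fresh randomness from $(Y_v,G_u)$ in the first setting, and from $Y_v$ in the second.

By (I2), the pair $(J,(N,U_u))$ in the first setting, or $(J,(N,X_u))$ in the second, is a probe for $(Y_u,F_u^-,G_u^-)$. The induction hypothesis gives
$$
I(J;F_u\mid G_u,N)\le b_u\,I(J;Y_u\mid G_u,N).
$$
It remains to prove
$$
I(J;Y_u\mid G_u,N)\le\eta_u\,I(J;Y_v\mid G_u,N).\tag{5}
$$

In the first setting, the law of $S_u$ given $W_u$ has strength at most $\eta_u$. We have $G_u^-\perp Y_v\mid(Y_u,W_u)$ and $N\perp Y_u\mid(Y_v,G_u)$. Two applications of Lemma B.1(a) show that the law of $S_u$ given $(G_u,N)$ also has strength at most $\eta_u$. Since $J\perp Y_u\mid(Y_v,G_u,N)$, Lemma B.1(b) gives (5).

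In the second setting, $J\to Y_v\to Y_u\to G_u^-$ is a Markov chain given $(X_u,N)$. Put $c=I(J;G_u^-\mid X_u,N)\ge0$. By (E′),
$$
I(J;Y_u\mid G_u,N)=I(J;Y_u\mid X_u,N)-c\le\eta_u\big[I(J;Y_v\mid X_u,N)-c\big].
$$
The bracket equals $I(J;Y_v\mid G_u,N)$, which gives (5).

**Step 2: Combining the children.** Let $(J,N)$ be a probe for $(Y_v,F_v^-,G_v^-)$. By (I1), the pair $(J,(N,F_{<i},G_{>i}))$ is a probe for $(Y_v,F_i,G_i)$. Step 1 gives
$$
I(J;Y_v\mid F_{\le i},G_{>i},N)\ge(1-\eta_ib_i)\,I(J;Y_v\mid F_{<i},G_{\ge i},N).
$$
Chaining these inequalities yields $I(J;Y_v\mid F_v^-,N)\ge(1-b_v)I(J;Y_v\mid G_v^-,N)$. ∎

### B.4 Choosing the Cut

For the next lemma, let $\eta_v\in(0,1)$, let $m_v\in[0,\infty)$ be arbitrary masses on $V$, and let $M=\sum_{v\in\mathcal O}m_v$. For $f\in\mathbb R^V$ define
$$
\mathcal E(f)=(1-f_\rho)^2+\sum_{v\ne\rho}\frac{\Theta_v}{1-\eta_v}\,(f_v-f_{\operatorname{pa}(v)})^2,\qquad
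\mathcal K=\min_f\Big\{\mathcal E(f)+\sum_v\Theta_vm_vf_v^2\Big\}.
$$
Define also
$$
k_v=m_v+\sum_{u\in\operatorname{ch}(v)}g_u(k_u),\qquad g_u(x)=\frac{\eta_ux}{1+(1-\eta_u)x}.\tag{6}
$$

**Lemma B.4 (after Lyons, 1992).** *The minimizer is given by $f_\rho=1/(1+k_\rho)$ and $f_v=f_{\operatorname{pa}(v)}/(1+(1-\eta_v)k_v)$. Moreover,*
$$
\mathcal K=\frac{k_\rho}{1+k_\rho},\qquad \mathcal K\le\mathbb E[1-e^{-M}]\le2\mathcal K,\qquad \mathcal K\le\Phi_1\le4\mathcal K .
$$

*Proof.* The minimum over $x$ of $\eta_u[(x-y)^2/(1-\eta_u)+kx^2]$ is $g_u(k)y^2$, attained at $x=y/(1+(1-\eta_u)k)$. Minimizing from the leaves upward therefore leaves $(1-f_\rho)^2+k_\rho f_\rho^2$. This proves the formulas for $f$ and $\mathcal K$.

By independence, $\mathbb E[1-e^{-M}]=p_\rho$, where
$$1-p_v=e^{-m_v}\prod_{u\in\operatorname{ch}(v)}(1-\eta_up_u).$$
Let $r(p)=p/(1-p)$ and $s(p)=p/(2-p)$. Then $r(\eta_up)=g_u(r(p))$ and $s(\eta_up)=g_u(s(p))$. In terms of $x=-\log(1-p)$, the function $r=e^x-1$ is superadditive and at least $x$. The function $s=\tanh(x/2)$ is subadditive and at most $x$. Induction gives $s(p_v)\le k_v\le r(p_v)$, which at the root reads $\mathcal K\le p_\rho\le2\mathcal K$. The last claim follows from
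$$(1-e^{-1})\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}.\tag{7}$$
∎

**Lemma B.5.** *For all $\eta_v\in[0,1]$, $m_v\in[0,\infty]$ and $h\in(0,\infty)$, some crown $A$ satisfies*
$$m(A)+h\beta(A)\le6\Phi_h.$$

*Proof.* Dividing the masses by $h$, we may assume $h=1$. There are finitely many crowns. By monotone convergence in the masses and continuity in the coefficients, we may also assume $m_v<\infty$ and $0<\eta_v<1$.

We use the standard level-set truncation from potential theory. Let $f$ be the minimizer in Lemma B.4, let $t=\sqrt2-1$, and take $A=\{v:f_v>t\}$. This is a crown because $f$ is nonincreasing away from the root. Clearly
$$m(A)\le t^{-2}\sum_v\Theta_vm_vf_v^2 .$$

The function $\bar f=(f-t)_+/(1-t)$ vanishes off $A$ and satisfies $\mathcal E(\bar f)\le\mathcal E(f)/(1-t)^2$. Apply Lemma B.4 to the masses $x\mathbf 1\{v\notin A\}$, use $\bar f$ as a test function, and let $x\to\infty$. This gives $\beta(A)\le2\mathcal E(\bar f)$. Since $t^{-2}=2(1-t)^{-2}=3+2\sqrt2$,
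$$
m(A)+\beta(A)\le(3+2\sqrt2)\,\mathcal K\le6\Phi_1 .
$$
∎

### B.5 Proof of Theorems 1 and 2

**Step 1: Mutual information.** Lemma B.2 with $A=V$ gives (1) in both settings.

Next, a finite-valued function of $Y_\rho$, together with a constant $N$, is a probe for $(Y_\rho,U,G_A)$. Lemma B.3 and quantization give $I(T;U\mid G_A)\le\beta(A)H(T\mid G_A)\le h\beta(A)$. Hence
$$
I(T;U\mid R_\rho)=I(T;G_A\mid R_\rho)+I(T;U\mid G_A)\le m(A)+h\beta(A).
$$
Lemma B.5 proves (3).

**Step 2: Total variation under (E).** The first bound in (2) follows from (1) by the inequalities of Pinsker and Jensen.

For the second, draw $\widetilde Y$ from $\mathcal L(Y_\rho\mid G_A)$ with fresh randomness, and draw an independent fair bit $J$. Define $N=(N_0,N_1)$ by $N_J=Y_\rho$ and $N_{1-J}=\widetilde Y$. This is a probe, because in the setting of Theorem 1 a probe may depend on $G_A$.

Write $\Lambda_y=\mathcal L(U\mid Y_\rho=y,G_A)$. Given $G_A$, the variables $N_0,N_1$ are independent draws from the posterior of $Y_\rho$, and they are independent of $J$. Given $(G_A,N,J)$, the law of $U$ is $\Lambda_{N_J}$. Apply Pinsker's inequality to each $\Lambda_{N_j}$ and the average of the two. With Lemma B.3, this gives
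$$
\tfrac12\,\mathbb E\operatorname{TV}(\Lambda_{N_0},\Lambda_{N_1})^2\le I(J;U\mid G_A,N)\le\beta(A)\log2 .
$$

The quantity $\mathsf{Err}(G_A)$ is the expected total variation distance between $\mathcal L(Y_\rho,U\mid G_A)$ and the product of its marginals. Disintegrating along $Y_\rho$ and using convexity,
$$
\mathsf{Err}(G_A)=\mathbb E\operatorname{TV}\big(\Lambda_{Y_\rho},\mathcal L(U\mid G_A)\big)\le\mathbb E\operatorname{TV}(\Lambda_{N_0},\Lambda_{N_1})\le\sqrt{2\beta(A)\log2}.
$$

By Lemma B.2 and Pinsker's inequality, the posteriors of $Y_\rho$ given $G_A$ and given $R_\rho$ are at expected distance at most $\sqrt{m(A)/2}$. Choose $A$ by Lemma B.5 with $h=1$. The triangle and Cauchy–Schwarz inequalities give
$$
\mathsf{Err}(R_\rho)\le\sqrt{m(A)/2}+\sqrt{2\beta(A)\log2}\le\sqrt{(\tfrac12+2\log2)\,6\Phi_1}\le4\sqrt{\Phi_1}.
$$

**Step 3: The case $Q=Z$.** Let $\widetilde R_v$ collect all compressed states strictly below $v$. Put $\widetilde U_v=(U_v,\widetilde R_v)$ and $\widetilde Z_v=(Z_v,\widetilde R_v)$. This enlarged system satisfies (M1) and (M2). It satisfies (E) by (I2) and Lemma B.1(a). Its root receives $\widetilde R_\rho=Z$, and $\widetilde U$ carries the same information as $U$. Since $U_v\perp\widetilde R_v\mid(S_v,R_v)$,
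$$
\widetilde\epsilon_v=I(Y_{\operatorname{pa}(v)};U_v\mid Z_v,\widetilde R_v)\le I(S_v,\widetilde R_v;U_v\mid Z_v,R_v)=I(S_v;U_v\mid Z_v,R_v).
$$
The last term vanishes at an uncompressed interface. At a compressed interface it is at most $I(S_v;W_v\mid Z_v)$, which equals $\delta_v$ by (M3). Applying Steps 1 and 2 to the enlarged system completes the proof of Theorem 1.

**Step 4: Verification of (E′) without look-ahead.** A kernel with KL contraction coefficient $\eta$ contracts mutual information by $\eta$ under every input law. For the ordering $Y=Y_v$, conditioning on $(X_v,N)$ does not change the kernel from $Y_v$ to $Y_{\operatorname{pa}(v)}$, so (E′) follows.

For the other ordering, $J\to Y_{\operatorname{pa}(v)}\to Y_v\to X_v$ is a Markov chain given $N$. Therefore
$$
\begin{aligned}
I(J;Y_v\mid X_v,N)&=I(J;Y_v\mid N)-I(J;X_v\mid N)\\
&\le\eta_v\big[I(J;Y_{\operatorname{pa}(v)}\mid N)-I(J;X_v\mid N)\big]=\eta_vI(J;Y_{\operatorname{pa}(v)}\mid X_v,N).
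\end{aligned}
$$
∎

### B.6 Proof of Theorem 3

**Part 1, Step 1: The system.** Let $Y_\rho$ be a uniform sign. Obtain $Y_v$ by multiplying $Y_{\operatorname{pa}(v)}$ by an independent sign of mean $\sqrt{\eta_v}$. Let
$$U_v=\sqrt{2a_v}\,Y_{\operatorname{pa}(v)}+\zeta_v,$$
where the $\zeta_v$ are independent standard Gaussians, and let every compressor be constant. Then (M1)–(M3) hold, and (E) holds by Lemma B.1(a). The Gaussian capacity formula gives $\delta_v\le\frac12\log(1+2a_v)\le a_v$.

The joint law is continuous in the coefficients in total variation, so we may assume $0<\eta_v<1$. We may also assume $\mathcal K>0$, since otherwise $\Phi_1=0$.

**Step 2: A linear statistic.** Let $f$ be the minimizer in Lemma B.4. Let $i_v$ be the sum of $\Theta_wm_wf_w$ over the subtree rooted at $v$. Differentiating the objective along the indicator of that subtree gives
$$
i_\rho=1-f_\rho=\mathcal K,\qquad i_v=\frac{\Theta_v}{1-\eta_v}(f_{\operatorname{pa}(v)}-f_v)\quad(v\ne\rho).
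$$
Define
$$
L=\sum_{v\ne\rho}\sqrt{\Theta_{\operatorname{pa}(v)}a_v/2}\;f_{\operatorname{pa}(v)}U_v=\sum_v\sqrt{\Theta_v}\,m_vf_vY_v+\zeta .
$$
Here $\zeta$ is an independent centered Gaussian of variance $\frac12\sum_v\Theta_vm_vf_v^2$.

If $x$ is the last common ancestor of $u$ and $w$, then $\mathbb E[Y_uY_w]=\sqrt{\Theta_u\Theta_w}/\Theta_x$. Also $1/\Theta_x=1+\sum_v(1-\eta_v)/\Theta_v$, where the sum is over the non-root nodes on the path from $\rho$ to $x$. Consequently $\mathbb E[Y_\rho L]=i_\rho=\mathcal K$, and
$$
\mathbb EL^2=i_\rho^2+\sum_{v\ne\rho}\frac{1-\eta_v}{\Theta_v}i_v^2+\mathbb E\zeta^2=\mathcal E(f)+\tfrac12\sum_v\Theta_vm_vf_v^2\le\mathcal K .
$$

**Step 3: Higher moments.** We need Newman's inequality, which has a short proof on a tree. A product of an odd number of the signs has mean zero. For an even number, with repetitions allowed, the mean is the product of $\sqrt{\eta_v}$ over those $v$ whose subtree contains an odd number of factors. Pair the factors from the leaves upward, leaving at most one unpaired in each subtree. The paths joining the pairs use each of those edges once and use no other edge. The mean is thus one of the nonnegative terms in Wick's formula for the centered Gaussian vector with the same covariance.

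All coefficients in $L$ are nonnegative. Expanding into monomials therefore gives
$$
0\le\mathbb E[Y_\rho L^{2j+1}]\le(2j+1)!!\;\mathbb E[Y_\rho L]\,(\mathbb EL^2)^j\le(2j+1)!!\,\mathcal K^{j+1}.
$$
Since $L$ has all exponential moments, we may expand the sine. For $s>0$,
$$
\mathbb E[Y_\rho\sin(sL)]\ge s\mathcal K\Big(1-\sum_{j\text{ odd}}\frac{(s^2\mathcal K/2)^j}{j!}\Big)=s\mathcal K\big(1-\sinh(s^2\mathcal K/2)\big).
$$
At $s=0.8/\sqrt{\mathcal K}$, the right side exceeds $\frac12\sqrt{\mathcal K}$. Since $Q$ is constant,
$$
\mathsf{Err}(Q)=\tfrac12\,\mathbb E\big|\mathbb E[Y_\rho\mid U]\big|\ge\tfrac12\,\mathbb E[Y_\rho\sin(sL)]\ge\tfrac14\sqrt{\mathcal K}\ge\tfrac18\sqrt{\Phi_1}.
$$
The information bound follows from $I(Y_\rho;U\mid Q)\ge2\,\mathsf{Err}(Q)^2$.

**Part 2.** Choose a finitely supported law $\pi$ with entropy $h$, and draw $Y_\rho$ from it. Draw independent $\xi_v\sim\operatorname{Bernoulli}(\eta_v)$. If $\xi_v=1$, let $Y_v$ copy its parent. Otherwise draw $Y_v$ afresh from $\pi$. Independently, let $O_v$ equal $Y_{\operatorname{pa}(v)}$ with probability $1-e^{-a_v/h}$, and an erasure symbol otherwise. Set $X_v=(\xi_v,O_v)$, $U_v=(X_v,R_v)$ and $Z_v=(\xi_v,R_v)$.

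Given the events, the $X_v$ are independent and the law of $X_v$ depends only on $S_v$. Thus the inputs are exogenous and (M1)–(M3) hold. Moreover $\delta_v\le(1-e^{-a_v/h})h\le a_v$.

For either ordering in (E′), $\xi_v$ is independent of $(Y,J,N)$. Splitting according to $\xi_v$ and the erasure event gives
$$
I(J;Y'\mid X_v,N)=\eta_ve^{-a_v/h}I(J;Y\mid N),\qquad I(J;Y\mid X_v,N)\ge e^{-a_v/h}I(J;Y\mid N).
$$
Hence (E′) holds.

Both $Z$ and $R_\rho$ are equivalent to $(\xi_v)_{v\neq\rho}$, which is independent of $Y_\rho$. Given this configuration, distinct open clusters carry independent labels. So $U$ determines $Y_\rho$ if some $O_v$ with $\operatorname{pa}(v)\in\mathcal O$ is unerased, and otherwise leaves its law equal to $\pi$. By (7),
$$
I(Y_\rho;U\mid Q)=h\,\mathbb E[1-e^{-M/h}]\ge(1-e^{-1})\Phi_h .
$$
∎

**Remark (Optimality without look-ahead).** Consider hosts without look-ahead for which the independence in (M3) holds at every interface, $\mathcal L(S_v\mid C)$ has strength at most $\eta_v$, and $\delta_v\le\alpha_v\le1$. Lemma B.1 gives $\epsilon_v\le\eta_v\alpha_v$, so Theorem 1 applies with $a_v=\eta_v\alpha_v$.

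This bound also has the right order. Use $U_v=\sqrt{2\alpha_v}\,Y_v+\zeta_v$ in part 1. The same proof gives $\mathsf{Err}(Q)\ge\frac14\sqrt{\mathcal K'}$, where $\mathcal K'$ is defined with mass $\alpha_v$ at each $v\ne\rho$ and no mass at $\rho$. Since
$$\Theta_v\alpha_vf_{\operatorname{pa}(v)}^2\le2\Theta_v\alpha_vf_v^2+2\Theta_v(f_v-f_{\operatorname{pa}(v)})^2,$$
we have $\mathcal K\le3\mathcal K'$. Hence $\mathsf{Err}(Q)\ge\frac1{14}\sqrt{\Phi_1}$.

### B.7 Proof of Corollary 4

Take $a_v=\delta$ on the tree truncated at depth $n$. Theorems 1 and 3 give $\frac18\sqrt{\Phi_1}\le\omega_n(\delta)\le4\sqrt{\Phi_1}$.

In the infinite tree, let $\mathsf N$ count the nodes whose parent lies in $\mathcal O$. As $n\to\infty$, $\Phi_1$ increases to $\mathbb E\min\{1,\delta\mathsf N\}$. As $\delta\downarrow0$, this decreases to $\mathbb P(\mathsf N=\infty)$, which equals $\mathbb P(|\mathcal O|=\infty)$ by local finiteness. This proves the criterion.

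On the $d$-ary tree, Lemma B.4 gives $\omega_n(\delta)^2\asymp\min\{1,k_n\}$, where (6), indexed by height, reads
$$
k_0=0,\qquad k_{j+1}=d\delta+\frac{d\eta\,k_j}{1+(1-\eta)k_j}.
$$

*Case $d\eta<1$.* We have $d\delta\le k_n\le d\delta/(1-d\eta)$.

*Case $d\eta=1$.* Here $k_{j+1}-k_j=d\delta-\psi(k_j)$, where $\psi(k)=(1-\eta)k^2/(1+(1-\eta)k)$ is increasing. The recursion is monotone, so $k_j$ increases and stays below the fixed point $\psi^{-1}(d\delta)$. Its increments are at most $d\delta$, and they are at least $d\delta/2$ until it reaches $\psi^{-1}(d\delta/2)$. Since $\psi^{-1}(x)\asymp\sqrt x$ on $(0,d]$, we get $k_n\asymp\min\{n\delta,\sqrt\delta\}$.

*Case $d\eta>1$.* Dropping the denominator gives $k_n\le d\delta(d\eta)^n/(d\eta-1)$. For $j\ge1$ we also have $1/k_{j+1}\le(1/k_j+1-\eta)/(d\eta)$. Therefore
$$
\frac1{k_n}\le\frac1{d\delta\,(d\eta)^{n-1}}+\frac{1-\eta}{d\eta-1}.
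$$
Together these give $\min\{1,k_n\}\asymp\min\{1,(d\eta)^n\delta\}$. ∎
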